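# A Short Proof of the Optimal Rates of Component-based Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Component-based sketching, introduced by Wang, Lin, Meng and Cao, replaces the training of a deep ReLU net by least squares on a fixed basis. Its analysis rests on Petrushev's theorem, by which univariate approximation of order $r$ yields ridge approximation of order $r+(d-1)/2$. That theorem was proved through Gegenbauer expansions and cubature on the sphere. We prove the approximation and generalization theorems for the scheme without these tools. The main step, about a page long, estimates the Fourier transform of the residual of the best approximation along lines through the origin. Both lower bounds are also proved directly. The results cover every $d\ge2$ and $r>0$, and a known leave-one-out argument removes the logarithm from the learning rate.

## I. Introduction

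Fixing the hidden parameters of a neural network turns its training into a linear problem. The question is then how much accuracy is lost. For Sobolev targets, optimal orders survive in many cases. DeVore, Oskolkov and Petrushev [2] showed this for ridge functions in the plane, and Petrushev [3] did so in every dimension. Later results treat ReLU$^k$ neurons [4], analytic activations [5], sigmoids [6] and localized activations [7].

Wang, Lin, Meng and Cao [1] brought this approach to deep ReLU nets. They combine trapezoids with Yarotsky's multiplication networks [8] and evaluate the resulting functions along minimal energy directions. Their main result has two parts, an optimal approximation rate [1, Theorem 1] and the almost optimal learning rate derived from it [1, Theorem 2]. We give a new proof of both.

### A. Where the difficulty lies

The univariate networks of [1] imitate piecewise polynomials of degree less than $J$ on $n$ intervals, whose approximation order is $n^{-J}$. Using about $n^{d-1}$ directions improves the order to $n^{-J-(d-1)/2}$. This gain, called dimension leverage in [1], is the heart of the result. It depends on cancellation among the errors in different directions.

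In [1, Lemma 3], dimension leverage is imported from [3, Theorem 8.2]. The proof in [3] expands functions on the ball in Gegenbauer ridge polynomials, discretizes the low degrees by exact cubature, and controls the high degrees by a separate synthesis estimate. It then passes from weighted to unweighted univariate approximation. Li, Mao and Xu [5, Theorem 5] recently extended the theorem to all quasi-uniform directions by supplying new cubature and synthesis estimates to the same argument.

Other routes to related rates concern particular activations. The proof in [4] uses spherical harmonics. The Fourier slice identity is used in [9] for networks with target-dependent hidden parameters. In [6], [7], Fourier ridge representations are discretized by spherical cubature. We know of no earlier proof of the general leverage theorem that avoids both orthogonal expansions and cubature.

### B. Motivations and road-map

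Three observations shorten the argument.

- **Approximant versus residual.** The approximant need not be constructed. As in the Aubin–Nitsche duality argument, it is enough to show that the residual is small in a negative Sobolev norm. In tomography, functions with many vanishing projections are known to be concentrated at high frequencies [10], [11]. We prove a statement of this kind for projections that are only orthogonal to a good univariate space.

- **Exact cubature versus nearest directions.** The residual has compact support, so its Fourier transform varies slowly on the unit scale. At low frequencies, each direction can therefore be replaced by the nearest available one. This is the Voronoi cell method of irregular sampling [12], [13], used here with a weight.

- **Covering numbers versus leave-one-out.** The oracle inequality used in [1] comes from empirical process theory [14, Theorem 11.3]. Mourtada, Vaškevičius and Zhivotovskiy [15], following Forster and Warmuth, obtained a sharper one by linear algebra. We reproduce their argument.

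The proof accordingly has three steps.

**Step 1. Dimension leverage.** We prove the leverage theorem by duality (Lemma 1).

**Step 2. Its two hypotheses.** Taylor's formula handles the univariate networks, and moving a single point handles the minimal energy directions (Lemmas 2 and 3).

**Step 3. Least squares.** Leave-one-out turns the approximation rate into a learning rate (Lemma 4).

### C. Main contributions

- **Method.** The new ingredient is the proof of Lemma 1, which uses Plancherel's identity, the Cauchy–Schwarz inequality and a count of separated points. The univariate step also dispenses with the Jackson, Markov and Nikolskii inequalities used in [1]. No result of [1] or of ridge approximation theory is assumed.

- **Theory.** The condition on the locality parameter is weaker than in [1], and the learning rate has no logarithm. Both approximation constants are independent of $J$. For the lower constant, this does not follow from the width argument in [1].

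Sections II and III recall the components and the scheme. Section IV states the theorems, and Section V proves them.

## II. Deep Net Components

Let $d\ge2$, $\mathbb I=[-1/2,1/2]$ and $\mathbb B=\{x\in\mathbb R^d:|x|\le1/2\}$, and let $\mathbb S$ be the unit sphere of $\mathbb R^d$. Write $\sigma(t)=\max\{t,0\}$. The parameters $J,n,N,m$ are positive integers, and $0<\tau\le1$.

### A. The locality-component

Put $t_k=-1/2+k/n$ and $I_k=[t_{k-1},t_k]$. For $1\le k\le n$, define
$$
T_k(t)=\frac{\sigma(t-t_{k-1}+\tau)-\sigma(t-t_{k-1})-\sigma(t-t_k)+\sigma(t-t_k-\tau)}{\tau}.
$$
This trapezoid takes values in $[0,1]$, equals $1$ on $I_k$, and vanishes outside $(t_{k-1}-\tau,t_k+\tau)$.

### B. The square- and product-components

Let $\Lambda_i$ be the $i$-fold composition of $2\sigma(t)-4\sigma(t-1/2)$ with itself, and set
$$
SG_m(t)=t-\sum_{i=1}^m4^{-i}\Lambda_i(t).
$$
On $[0,1]$, this is the piecewise linear interpolant of $t^2$ with mesh $2^{-m}$ [8]. Indeed, refining the mesh from $2^{1-i}$ to $2^{-i}$ lowers the interpolant by the sawtooth $4^{-i}\Lambda_i$.

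For negative $t$ the formula returns $t$. It must therefore be rescaled to approximate the square on a larger interval, as [1, Proposition 2] requires. We use
$$
S(t)=4\,SG_m(|t|/2),\qquad PG(a,b)=\tfrac12\big(S(a+b)-S(a)-S(b)\big),
$$
where $|t|=\sigma(t)+\sigma(-t)$. Other rescalings work equally well, as noted after Lemma 2.

For $0\le j<J$, the network $\phi_{jk}(t)$ starts from $z=T_k(t)$, applies $z\mapsto PG(z,t)$ exactly $j$ times, and then applies $z\mapsto PG(z,1)$ exactly $J-1-j$ times.

**Proposition 1.** *For $t\in\mathbb I$, we have $|\phi_{jk}(t)-t^jT_k(t)|\le2\cdot4^{-m}$. Moreover, $\phi_{jk}(t)=0$ whenever $T_k(t)=0$.*

*Proof.* On $[-2,2]$, the error $S(t)-t^2$ lies in $[0,4^{-m}]$, has period $2^{1-m}$ and vanishes at the integers. For $|a|,|b|\le1$, this gives
$$
|PG(a,b)-ab|\le4^{-m},\qquad PG(0,b)=0,\qquad PG(a,1)=a.
$$
Since $|t|\le1/2$, each step $z\mapsto PG(z,t)$ keeps $z$ in $[-1,1]$ and turns an error $\varepsilon$ into at most $\varepsilon/2+4^{-m}$. Induction proves both claims. ∎

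## III. The Sketching Scheme

### A. The sketching basis

Fix $\mu>d-1$, as in [1, Algorithm 1]. Let $\xi_1,\dots,\xi_N\in\mathbb S$ minimize the energy $\sum_{i\ne\ell}|\xi_i-\xi_\ell|^{-\mu}$. The hypothesis space is
$$
\mathcal H=\operatorname{span}\{x\mapsto\phi_{jk}(\xi_\ell\cdot x):\ 0\le j<J,\ 1\le k\le n,\ 1\le\ell\le N\}.
$$
Its dimension is at most $JnN$.

### B. The estimator

Let $D=\{(x_i,y_i)\}_{i=1}^{|D|}$ be drawn independently from a distribution $\rho$ on $\mathbb B\times[-M,M]$. Write $\rho_X$ for the law of $x$, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $f_\rho(x)=\mathbf E[y\mid x]$. The estimator is
$$
f_D=\pi_Mf_D^*,\qquad f_D^*\in\arg\min_{h\in\mathcal H}\sum_i(h(x_i)-y_i)^2,
$$
where $\pi_M$ clips values to $[-M,M]$. Any measurable choice of minimizer is allowed.

## IV. Theoretical Behaviors

All functions other than Fourier transforms are real. On $\mathbb R^q$, we use
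$$
\hat f(\omega)=\int f(x)\,\mathrm e^{-\mathrm i\omega\cdot x}dx,\qquad
\|f\|_{H^s}^2=(2\pi)^{-q}\int(1+|\omega|)^{2s}|\hat f(\omega)|^2d\omega.
$$
The Sobolev space $W^s=W^s(L^2(\mathbb B))$ consists of the restrictions to $\mathbb B$ of functions in $H^s(\mathbb R^d)$, normed by the infimum over extensions. By the Sobolev extension theorem, this norm is equivalent to the one defined in [1] through derivatives and interpolation [16].

Given $r>0$, put
$$
s=r+\frac{d-1}2,\qquad R=\lceil r\rceil,
$$
and assume
$$
J\ge r,\qquad N\sim n^{d-1},\qquad 0<\tau\le n^{-2R-1},\qquad m\ge\frac R2\log_2n. \tag{1}
$$
Here $\sim$ means that the ratio lies between two arbitrary fixed positive constants. Since $R\le J$, the range $\tau\le n^{-4J-1}$ of [1] is included. The last condition makes explicit the choice $m\sim\log n$ in [1], where the multiple of $\log n$ is likewise taken large enough (see the proof of Lemma 5 there). Constants may depend on $\mu$ and on the constants in $\sim$ without further mention.

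### A. Expressivity

**Theorem 1.** *Under (1), there are $c,C>0$ depending only on $r$ and $d$ such that*
$$
c\,n^{-s}\le\sup_{\|f\|_{W^s}\le1}\ \inf_{h\in\mathcal H}\|f-h\|_{L^2(\mathbb B)}\le C\,n^{-s}.
$$

This is [1, Theorem 1], written for the unit ball of $W^s$. By homogeneity, every $f\in W^s$ is approximated to within $Cn^{-s}\|f\|_{W^s}$.

### B. Generalization error

Let $\mathcal M$ be the class of distributions on $\mathbb B\times[-M,M]$ such that
$$
\|f_\rho\|_{W^s}\le\Gamma,\qquad \|h\|_\rho\le\Delta\|h\|_{L^2(\mathbb B)}\quad\text{for all }h\in L^2(\mathbb B).
$$
The second condition bounds the distortion of $\rho_X$. We take $M,\Gamma>0$ and $\Delta\ge|\mathbb B|^{-1/2}$. For smaller $\Delta$ the class is empty, as $h=1$ shows.

**Theorem 2.** *Assume (1) and $n\sim|D|^{1/(2s+d)}$. Then*
$$
\begin{aligned}
c\,|D|^{-\frac{2s}{2s+d}}
&\le\inf_{\tilde f_D}\sup_{\rho\in\mathcal M}\mathbf E\|\tilde f_D-f_\rho\|_\rho^2\\
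&\le\sup_{\rho\in\mathcal M}\mathbf E\|f_D-f_\rho\|_\rho^2
\le C\,(JM^2+\Delta^2\Gamma^2)\,|D|^{-\frac{2s}{2s+d}}.
\end{aligned}
$$
*The infimum is over all estimators. The constant $C$ depends only on $r,d$, and $c>0$ depends only on $r,d,M,\Gamma$.*

Since $2s/(2s+d)=(2r+d-1)/(2r+2d-1)$, this is [1, Theorem 2] without the factor $\log|D|$. The upper bound obtained in the proof in [1] has the same linear dependence on $J$. Thus, for each fixed $J\ge r$, the estimator attains the minimax rate.

## V. Proofs

We use one geometric fact, which follows by comparing the areas of disjoint caps. If the points of $\Xi\subset\mathbb S$ are at least $\eta$ apart, then
$$
\#\{\xi\in\Xi:|\xi-\theta|\le t\}\le C_d\,(1+t/\eta)^{d-1}\qquad(\theta\in\mathbb S,\ t>0). \tag{2}
$$

We begin with dimension leverage. The statement is that of [3], [5], and the proof is new.

**Lemma 1.** *Let $\alpha>0$, $\beta=\alpha+(d-1)/2$ and $A\ge1$. Suppose that a subspace $X\subset L^2(\mathbb I)$ satisfies*
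$$
\inf_{h\in X}\|g-h\|_{L^2(\mathbb I)}\le An^{-\alpha}\|g\|_{H^\alpha}\qquad\text{for all }g\in H^\alpha(\mathbb R), \tag{3}
$$
*and that every point of $\mathbb S$ is within $A/n$ of a finite set $\Xi\subset\mathbb S$. Let $Y=\operatorname{span}\{h(\xi\cdot x):h\in X,\ \xi\in\Xi\}$. Then, for $0<s\le\beta$ and $f\in W^s$,*
$$
\inf_{h\in Y}\|f-h\|_{L^2(\mathbb B)}\le Cn^{-s}\|f\|_{W^s},
$$
*where $C$ depends only on $\alpha,d,A$.*

*Proof.* Replacing $\Xi$ by a maximal $1/n$-separated subset and $A$ by $A+1$, we may assume that $\Xi$ is $1/n$-separated. Let $e$ be the component of $f$ orthogonal to $Y$ in $L^2(\mathbb B)$, extended by zero. Put
$$
F=\hat e,\qquad u(\omega)=\frac n{1+|\omega|},\qquad Q_\lambda=\int_{\mathbb R^d}|F|^2u^\lambda\quad(\lambda\ge0).
$$
These integrals are finite because $u\le n$. It suffices to prove
$$
Q_{2\beta}\le CQ_0. \tag{4}
$$
Indeed, (4) gives $Q_{2s}\le Q_0+Q_{2\beta}\le C\|e\|_2^2$. Every extension $\tilde f$ of $f$ then satisfies
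$$
\|e\|_2^2=\int e\tilde f\le n^{-s}Q_{2s}^{1/2}\|\tilde f\|_{H^s}\le Cn^{-s}\|e\|_2\|\tilde f\|_{H^s},
$$
which is the assertion.

*(a) A local majorant.* Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $\mathbb B$. Since $e=\chi e$, we have $F=F*\kappa$ and $\nabla F=F*\nabla\kappa$, where $\kappa=(2\pi)^{-d}\hat\chi$ is a Schwartz function. Let
$$
K(\omega)=(1+|\omega|)^{-2\beta-d-1},\qquad G=|F|^2*K.
$$
Translates of $|\kappa|+|\nabla\kappa|$ by vectors of length at most $1$ are bounded by $CK$. The Cauchy–Schwarz inequality therefore gives
$$
|F(\omega')|^2+|\nabla F(\omega')|^2\le CG(\omega)\qquad\text{if }|\omega'-\omega|\le1. \tag{5}
$$
Since $u(\omega+v)\le(1+|v|)u(\omega)$, Fubini's theorem gives
$$
\int Gu^\lambda\le CQ_\lambda\qquad(0\le\lambda\le2\beta). \tag{6}
$$

*(b) One line.* For $\xi\in\Xi$, let $e_\xi(t)=\int_{\xi^\perp}e(t\xi+z)\,dz$. This function is square integrable and supported in $\mathbb I$. By Fubini's theorem, it is orthogonal to $X$ and its Fourier transform is $F(t\xi)$. Define a real function $g$ by $\hat g(t)=(1+|t|)^{-2\alpha}F(t\xi)$. Orthogonality and (3) give
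$$
\|g\|_{H^\alpha}^2=\int e_\xi\,g\le An^{-\alpha}\|g\|_{H^\alpha}\|e_\xi\|_2.
$$
By Plancherel's identity, this says
$$
\int_{\mathbb R}|F(t\xi)|^2u(t\xi)^{2\alpha}dt\le A^2\int_{\mathbb R}|F(t\xi)|^2dt. \tag{7}
$$

*(c) Summing over the lines.* By (5), the right side of (7) is at most $C$ times the integral of $G$ over the tube of radius $1$ around $\mathbb R\xi$. If $\omega\ne0$ lies in this tube, then $\xi$ is within $3/(1+|\omega|)$ of one of the points $\pm\omega/|\omega|$. By (2), $\omega$ lies in at most $C(1+u(\omega)^{d-1})$ of the tubes. Summing (7) and using (6), we obtain
$$
\sum_{\xi\in\Xi}\int_{\mathbb R}|F(t\xi)|^2u(t\xi)^{2\alpha}dt\le C(Q_0+Q_{d-1}). \tag{8}
$$

*(d) From the lines to the whole space.* Let $0<\delta\le1/A$. The constants below do not depend on $\delta$. Assign to each $\theta\in\mathbb S$ a nearest $\xi\in\Xi$. The set assigned to a given $\xi$ has area at most $Cn^{1-d}$. For $0\le t\le\delta n$, we have $|t\theta-t\xi|\le A\delta\le1$, so the gradient bound in (5) yields
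$$
|F(t\theta)|^2\le2|F(t\xi)|^2+C\delta^2G(t\theta).
$$
Multiply by $u^{2\beta}t^{d-1}$, where $u=n/(1+t)$, and integrate over $\theta\in\mathbb S$ and $0\le t\le\delta n$. For the first term on the right, use $n^{1-d}t^{d-1}u^{2\beta}\le u^{2\alpha}$ and (8). For the second, use (6). On the remaining region $|\omega|>\delta n$, we have $u\le1/\delta$. Hence
$$
Q_{2\beta}\le C(Q_0+Q_{d-1})+C\delta^2Q_{2\beta}+\delta^{-2\beta}Q_0.
$$
Considering the cases $u\ge1/\delta$ and $u<1/\delta$ shows that $u^{d-1}\le\delta^{2\alpha}u^{2\beta}+\delta^{1-d}$. Therefore
$$
Q_{2\beta}\le C(\delta^{2\alpha}+\delta^2)Q_{2\beta}+C\delta^{-2\beta}Q_0.
$$
Fixing $\delta$ so that the first coefficient is at most $1/2$ proves (4). ∎

The next two lemmas check the hypotheses of Lemma 1 for the sketching basis.

**Lemma 2.** *Under (1), the space $X=\operatorname{span}\{\phi_{jk}\}$ satisfies (3) with $\alpha=R$ and with $A$ depending only on $R$.*

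*Proof.* Let $\|g\|_{H^R}=1$. By Fourier inversion and the Cauchy–Schwarz inequality, $g,\dots,g^{(R-1)}$ are bounded by a constant. The Taylor polynomial $q_k(t)=\sum_{j<R}a_{jk}t^j$ of $g$ at $t_{k-1}$ thus has $|a_{jk}|\le C$. Taylor's formula gives $|g-q_k|\le n^{1-R}\int_{I_k}|g^{(R)}|$ on $I_k$, so
$$
\|g-q_k\|_{L^2(I_k)}\le n^{-R}\|g^{(R)}\|_{L^2(I_k)}.
$$
Set $h=\sum_k\sum_{j<R}a_{jk}\phi_{jk}$, which lies in $X$ because $R\le J$. Let $E$ be the set of points of $\mathbb I$ within $\tau$ of a knot $t_k$, so that $|E|\le2n\tau$.

On $I_k\setminus E$, we have $T_k=1$ and all other trapezoids vanish. Proposition 1 gives $|h-q_k|\le C4^{-m}$ there. Since $\tau\le1/n$, at most three trapezoids are nonzero at any point, and so $|g-h|\le C$ on $E$. By (1),
$$
\|g-h\|_{L^2(\mathbb I)}\le n^{-R}+C4^{-m}+C\sqrt{n\tau}\le Cn^{-R}.\qquad∎
$$

The same proof applies to any networks with $|\phi_{jk}-t^jT_k|\le Cn^{-R-1}$ on $\mathbb I$, since then $|h-\sum_kq_kT_k|\le Cn^{-R}$. Both theorems therefore hold for every product-component whose error decays exponentially in $m$, with a suitable $m\sim\log n$.

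The following covering property is known [17]. We include the standard exchange argument.

**Lemma 3.** *Every point of $\mathbb S$ is within $CN^{-1/(d-1)}$ of $\{\xi_1,\dots,\xi_N\}$, where $C$ depends only on $d$ and $\mu$.*

*Proof.* Assume $N\ge2$. Let $\eta$ be the least distance between two of the points, attained at $\xi_1$, say. Taking $t=2$ in (2) gives $\eta\le CN^{-1/(d-1)}$. Suppose that $\theta\in\mathbb S$ has distance $\zeta\ge\eta$ from the configuration. Moving $\xi_1$ to $\theta$ cannot decrease the energy. Grouping the points in dyadic shells around $\theta$ and using (2), we get
$$
\eta^{-\mu}\le\sum_{\ell>1}|\xi_1-\xi_\ell|^{-\mu}\le\sum_{\ell>1}|\theta-\xi_\ell|^{-\mu}
\le C\sum_{i\ge0}\Big(\frac{2^i\zeta}\eta\Big)^{d-1}(2^i\zeta)^{-\mu}.
$$
Since $\mu>d-1$, the series converges and $(\zeta/\eta)^{\mu-d+1}\le C$. Thus $\zeta\le C\eta$. ∎

**Proof of Theorem 1.** By Lemmas 2 and 3, Lemma 1 applies with $\alpha=R$. Since $s\le R+(d-1)/2$, it gives the upper bound.

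For the lower bound, we exhibit a function orthogonal to every ridge function with one of the directions $\xi_\ell$. The use of a homogeneous polynomial vanishing at these directions is classical [18], and Maiorov [19] proved a bound of the same order even for free directions. For fixed directions, the following argument suffices.

Homogeneous polynomials of degree $k$ form a space of dimension $\binom{k+d-1}{d-1}$. This exceeds $N$ for some $1\le k\le Cn$, so some nonzero such polynomial $P$ vanishes at every $\xi_\ell$. Fix a nonzero smooth radial function $\psi$ supported in $\mathbb B$. Put $w(t)=t|\hat\psi(t\theta)|$, which does not depend on $\theta\in\mathbb S$, and normalize $\psi$ so that $\max_{t\ge0}w(t)=2$.

Let $f$ be $P(\partial)$ applied to the convolution of $k$ copies of $k^d\psi(k\,\cdot)$. Then $f$ is smooth and supported in $\mathbb B$, and
$$
\hat f(\omega)=\mathrm i^kP(\omega)\,\hat\psi(\omega/k)^k.
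$$
This transform is not identically zero, but it vanishes on each line $\mathbb R\xi_\ell$. The projections $f_{\xi_\ell}$, defined as in part (b) of the proof of Lemma 1, therefore vanish. Hence $f\perp\mathcal H$, and the distance from $f$ to $\mathcal H$ is $\|f\|_2$.

In polar coordinates $\omega=kt\theta$, the angular integrals cancel and leave
$$
\frac{\|f\|_{H^s}^2}{\|f\|_2^2}\le k^{2s}\,
\frac{\int_0^\infty(1+t)^{2s}w(t)^{2k}t^{d-1}dt}{\int_0^\infty w(t)^{2k}t^{d-1}dt}.
$$
The denominator is at least $\int_{\{w\ge1\}}t^{d-1}dt>0$. Choose $t_*$ such that $w\le1$ on $[t_*,\infty)$. The part of the numerator over $[0,t_*]$ is at most $(1+t_*)^{2s}$ times the denominator. The rest is at most $\int_0^\infty(1+t)^{2s}w(t)^2t^{d-1}dt<\infty$. The quotient of integrals is thus bounded uniformly in $k$. So $\|f\|_{W^s}\le Cn^s\|f\|_2$, which gives the lower bound. ∎

For Theorem 2 we need the following inequality. Its statement and proof are those of [15, Theorem 1], specialized to bounded outputs.

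**Lemma 4.** *With $p=|D|$,*
$$
\mathbf E\|f_D-f_\rho\|_\rho^2\le\inf_{h\in\mathcal H}\|h-f_\rho\|_\rho^2+\frac{8M^2\dim\mathcal H}{p+1}.
$$

*Proof.* Draw $p+1$ independent samples and write $\mathbf y=(y_i)_i$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{p+1}$ onto $\{(h(x_i))_i:h\in\mathcal H\}$. Let $f_i^*$ be the least squares fit with the $i$th sample omitted, and put $z_i=f_i^*(x_i)$.

If $y_i$ is replaced by $z_i$, then $f_i^*$ is a least squares fit to all $p+1$ samples. Hence $z_i=(\Pi\mathbf y)_i+\Pi_{ii}(z_i-y_i)$, that is,
$$
(\Pi\mathbf y-\mathbf y)_i=(1-\Pi_{ii})(z_i-y_i).
$$
The number $a_i=|\pi_Mz_i-y_i|$ is at most $|z_i-y_i|$ and at most $2M$. Consequently
$$
(\Pi\mathbf y-\mathbf y)_i^2\ge(1-\Pi_{ii})^2a_i^2\ge a_i^2-8M^2\Pi_{ii}.
$$
Sum over $i$ and use $\operatorname{tr}\Pi\le\dim\mathcal H$. For every $h\in\mathcal H$, we get
$$
\sum_ia_i^2\le\sum_i(h(x_i)-y_i)^2+8M^2\dim\mathcal H.
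$$
Each $f_i^*$ is distributed as $f_D^*$ and is independent of $(x_i,y_i)$. Take expectations, divide by $p+1$, and subtract $\mathbf E(f_\rho(x)-y)^2$ from both sides. ∎

**Proof of Theorem 2.** Write $p=|D|$. For $\rho\in\mathcal M$, Lemma 4 and Theorem 1 give
$$
\mathbf E\|f_D-f_\rho\|_\rho^2\le C\Delta^2\Gamma^2n^{-2s}+CM^2Jn^d/p.
$$
Substituting $n\sim p^{1/(2s+d)}$ proves the upper bound. The middle inequality holds because $f_D$ is an estimator.

The lower bound is Stone's classical rate [20]. We verify it for bounded outputs by Assouad's method [21]. Let $L=\lceil p^{1/(2s+d)}\rceil$. Fix a cube $U\subset\mathbb B$ centered at $0$ and a nonzero smooth function $\varphi$ supported in its interior. Divide $U$ into $L^d$ equal cubes $U_i$ with centers $v_i$, and set
$$
f_\epsilon(x)=\gamma L^{-s}\sum_i\epsilon_i\,\varphi(L(x-v_i)),\qquad\epsilon\in\{-1,1\}^{L^d}.
$$
The supports are disjoint, so $\|f_\epsilon\|_{H^q}\le C\gamma L^{q-s}$ for $q=0$ and $q=\lceil s\rceil$. Hölder's inequality then gives $\|f_\epsilon\|_{H^s}\le C\gamma$. Take $\gamma>0$ so small that $\|f_\epsilon\|_{W^s}\le\Gamma$ and $|f_\epsilon|\le M/2$. Let $x$ be uniform on $\mathbb B$, and let $y=\pm M$ with probabilities $(1\pm f_\epsilon(x)/M)/2$. This defines $\rho_\epsilon\in\mathcal M$ with regression function $f_\epsilon$.

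Suppose that $\epsilon$ and $\epsilon'$ differ only in coordinate $i$. The Kullback–Leibler divergence between Bernoulli laws with parameters $a,b\in[1/4,3/4]$ is at most $\frac{16}3(a-b)^2$. The divergence between the two laws of $D$ is therefore at most
$$
Cp\,\gamma^2M^{-2}L^{-2s-d}\le C\gamma^2M^{-2}.
$$
Decrease $\gamma$ so that this is at most $1/2$. By Pinsker's inequality, the minimum of the two laws has mass at least $1/2$. For every estimator and every value of $D$,
$$
\int_{U_i}\big(|\tilde f_D-f_\epsilon|^2+|\tilde f_D-f_{\epsilon'}|^2\big)\,d\rho_X
\ge\frac12\int_{U_i}|f_\epsilon-f_{\epsilon'}|^2d\rho_X=c_0\gamma^2L^{-2s-d},
$$
where $c_0>0$ depends only on $d$. The two expected losses on $U_i$ thus sum to at least $c_0\gamma^2L^{-2s-d}/2$. Averaging over $\epsilon$ and summing over the $L^d$ cubes gives
$$
\max_\epsilon\ \mathbf E\|\tilde f_D-f_\epsilon\|_{\rho_\epsilon}^2\ge\frac{c_0\gamma^2}4L^{-2s}\ge c\,p^{-\frac{2s}{2s+d}}.\qquad∎
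$$

## References

[1] D. Wang, S.-B. Lin, D. Meng, and F. Cao, "Component-based sketching for deep ReLU nets," arXiv:2409.14174, 2024.

[2] R. A. DeVore, K. I. Oskolkov, and P. P. Petrushev, "Approximation by feed-forward neural networks," *Ann. Numer. Math.*, vol. 4, pp. 261–287, 1997.

[3] P. P. Petrushev, "Approximation by ridge functions and neural networks," *SIAM J. Math. Anal.*, vol. 30, pp. 155–189, 1998.

[4] X. Liu, T. Mao, and J. Xu, "Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks," arXiv:2505.00351, 2025.

[5] J. Li, T. Mao, and J. Xu, "Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations," arXiv:2608.18520, 2026.

[6] Z. Fu and Y. Wang, "Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks," arXiv:2608.19797, 2026.

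[7] R. Bi and W. Deng, "Fully deterministic shallow neural networks with localized activations: Construction and optimal Sobolev approximation," arXiv:2610.09338, 2026.

[8] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, pp. 103–114, 2017.

[9] T. Mao, J. W. Siegel, and J. Xu, "Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform," arXiv:2408.10996, 2024.

[10] B. F. Logan, "The uncertainty principle in reconstructing functions from projections," *Duke Math. J.*, vol. 42, pp. 661–706, 1975.

[11] F. Natterer, *The Mathematics of Computerized Tomography*. Teubner and Wiley, 1986.

[12] K. Gröchenig, "Reconstruction algorithms in irregular sampling," *Math. Comp.*, vol. 59, pp. 181–194, 1992.

[13] B. Adcock, M. Gataric, and A. C. Hansen, "Weighted frames of exponentials and stable recovery of multidimensional functions from nonuniform Fourier samples," arXiv:1405.3111, 2014.

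[14] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[15] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy, "Distribution-free robust linear regression," arXiv:2102.12919, 2021.

[16] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*. Cambridge University Press, 2000, Chapter 3 and Appendices A–B.

[17] D. P. Hardin, E. B. Saff, and J. T. Whitehouse, "Quasi-uniformity of minimal weighted energy points on compact metric spaces," arXiv:1104.2911, 2011.

[18] V. Ya. Lin and A. Pinkus, "Fundamentality of ridge functions," *J. Approx. Theory*, vol. 75, pp. 295–311, 1993.

[19] V. E. Maiorov, "On best approximation by ridge functions," *J. Approx. Theory*, vol. 99, pp. 68–94, 1999.

[20] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, pp. 1040–1053, 1982.

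[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
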